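# Sequential Plausible Screening with a Near-Optimal Simulation Budget for Convex Spaces of Performance Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Plausible screening uses known properties of a performance function to discard solutions that were never simulated. Its existing guarantees concern a fixed experimental set. They do not say where to simulate, or how many replications are needed to discard every clearly unacceptable solution. We answer both questions whenever the functions with the known properties form a closed convex set, as they do for Lipschitz continuity, convexity, monotonicity and bounds. Let $T$ be the worst-case cost of merely verifying a correct subset when the performance function has been guessed in advance. Every valid procedure needs $\Omega(T\log(1/\alpha))$ replications in the worst case. Our sequential procedure uses $O(T\log(|\mathcal X|/\alpha))$ replications on a solution space $\mathcal X$ when the range of performances is at most a constant times the noise level. Otherwise, a pilot cost that does not depend on the screening tolerance is added. The guarantee holds for all solutions simultaneously and does not require normal outputs. The logarithm cannot be removed from this bound, and fixed experimental sets can be exponentially more expensive.

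## 1 Introduction

A simulation model often has far more candidate solutions than can be simulated. Eckman et al. [2022], building on Plumlee and Nelson [2018], showed that known functional properties allow unsimulated solutions to be screened out. Their main result, Theorems 1 and 2 of that paper, gives two guarantees for Plausible Screening (PS). First, each acceptable solution is retained with marginal probability at least $1-\alpha$, in finite samples if outputs are normal. Second, as the sample sizes on a fixed experimental set $\mathsf X$ grow, PS removes every solution that noiseless observations on $\mathsf X$ would rule out. They call the latter property $\mathsf S(\mathsf X)$ consistency.

The second guarantee gives no rate, and poor solutions may survive forever. Eckman et al. leave open how to choose the experimental set and sample sizes, and how to sample sequentially without losing confidence. Later work adds gradient estimators [Eckman et al., 2021] and estimated Lipschitz constants [Keslin et al., 2024]; see Zhao et al. [2025] for a tutorial. To our knowledge, it does not determine the budget that screening requires.

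We replace $\mathsf S(\mathsf X)$ consistency by a finite-budget guarantee with a nearly matching lower bound. With probability at least $1-\alpha$, our procedure retains *all* acceptable solutions and removes *all* solutions that miss acceptability by $\varepsilon$ or more. Under the range condition in the abstract, its worst-case expected budget is within a factor $O(\log|\mathcal X|)$ of that of any valid procedure. This holds for every closed convex space of performance functions and all four notions of acceptability in Eckman et al. [2022].

The closest general results concern sequential design and pure exploration. Following Chernoff [1959], budgets that are optimal as $\alpha\to0$ are known in great generality [Garivier and Kaufmann, 2016, Degenne and Koolen, 2019, Degenne and Serré, 2026], but this limit hides the cost of a large solution space. At fixed $\alpha$, the general algorithm of Chen et al. [2017] is within a factor polynomial in $|\mathcal X|$ of the instance-wise lower bound, and they show that a linear factor can be necessary. For convex model classes, Foster et al. [2022] and Chen et al. [2024] give minimax bounds whose gap is governed by the logarithm of the number of decisions, or of a fractional covering number. In screening, a decision is a subset of $\mathcal X$, so this logarithm can be of order $|\mathcal X|$. Logarithmic gaps are known for particular structures, including monotone sequences [Karp and Kleinberg, 2007], linear models [Fiez et al., 2019] and Matérn classes [Zheng et al., 2026]. Our contribution is a logarithmic worst-case gap that needs no structure beyond convexity of the function space.

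Several ingredients are borrowed. Affine statistics for convex hypotheses come from fixed-design theory [Donoho, 1994, Goldenshluger et al., 2015]. Choosing a design and statistics jointly through a minimax problem is the exploration-by-optimization principle [Lattimore and Szepesvári, 2020]. We treat heavy tails as in Catoni [2012], whose method was combined with importance weighting by Camilleri et al. [2021]. The new step is to place weights on *pairs of conflicting hypotheses*, rather than on candidate answers, and to show that one bet makes progress on these pairs for every possible performance function. The reweighting resembles boosting [Freund and Schapire, 1997].

Section 2 formulates the problem, and Section 3 gives the lower bound. Section 4 presents the procedure and its guarantees. Section 5 discusses computation and sharpness, Section 6 works out two examples, and Section 7 concludes. Proofs are in the appendices.

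## 2 Setting and Goals

This section specifies the simulation model, the acceptable solutions and the desired guarantees.

### 2.1 Stochastic Simulation

The solution space $\mathcal X$ is finite, except in Section 6.2. A replication at $x$ returns an output $Y(x)$ with mean $\mu(x)$ and variance at most $\sigma^2(x)$, where $\sigma(x)>0$ is known. Replications are independent. The unknown performance function $\mu$ belongs to a known space $\mathscr M\subseteq\mathbb R^{\mathcal X}$.

**Assumption 1** *The set $\mathscr M$ is closed and convex. There are a known function $m_c$ and a known $\rho>0$ such that $|m(x)-m_c(x)|\le\rho\sigma(x)$ for all $m\in\mathscr M$ and $x\in\mathcal X$.*

It is the *set* $\mathscr M$ that must be convex; its members need not be convex functions. We write $\kappa\equiv1+5\rho^2$. Assumption 1 is in force unless stated otherwise. Section 4.3 treats unknown variances and unbounded spaces.

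### 2.2 Acceptable Solutions

Each $x_0\in\mathcal X$ has a finite nonempty set $G(x_0)$ of affine functionals on $\mathbb R^{\mathcal X}$. For a tolerance $\varepsilon>0$, define

$$
\mathcal A(m)\equiv\{x_0: g(m)\le0\text{ for all }g\in G(x_0)\},\qquad
\mathcal A_\varepsilon(m)\equiv\{x_0: g(m)<\varepsilon\text{ for all }g\in G(x_0)\}.
$$

Solutions in $\mathcal A(\mu)$ are *acceptable*. Let $J\equiv\sum_{x_0}|G(x_0)|$. The four standard notions correspond to the following functionals.

- Optimization: $m(x_0)-m(x')-\delta$ for $x'\in\mathcal X$.
- Feasibility determination: $m(x_0)-\mu_0$.
- Comparison to a control: $m(x_0)-m(x^c)$.
- Comparison to a target: $\pm(m(x_0)-\mu^\dagger)-\delta$.

In each case $J\le2|\mathcal X|^2$. The functions under which $x_0$ must be retained, and those under which it must be removed, are

$$
\mathscr M(x_0)\equiv\{m\in\mathscr M:x_0\in\mathcal A(m)\},\qquad
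\mathscr U(x_0)\equiv\{m\in\mathscr M:x_0\notin\mathcal A_\varepsilon(m)\}.
$$

### 2.3 Statistical Guarantees in Screening

A *procedure* chooses each solution to simulate using past outputs and independent randomization. It stops after $\tau$ replications and returns a subset $\mathcal S$. It has a *fixed design* if the simulated solutions and $\tau<\infty$ are chosen without looking at outputs, as in PS. Throughout, $0<\alpha\le1/8$.

**Definition 1 (Simultaneous validity)** *A procedure is* simultaneously valid *if, for every $\mu\in\mathscr M$ and all admissible output distributions, the probability that it stops with a subset violating*

$$
\mathcal A(\mu)\subseteq\mathcal S\subseteq\mathcal A_\varepsilon(\mu)
$$

*is at most $\alpha$.*

**Definition 2 (Marginal validity)** *A procedure is* marginally valid *if, for normal outputs with variances $\sigma^2(x)$ and every $x_0$,*

$$
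\mathbb P_m(\tau<\infty,\ x_0\notin\mathcal S)\le\alpha\ \text{ for }m\in\mathscr M(x_0),\qquad
\mathbb P_m(\tau<\infty,\ x_0\in\mathcal S)\le\alpha\ \text{ for }m\in\mathscr U(x_0).
$$

Our procedure satisfies Definition 1, while our general lower bound needs only the weaker Definition 2. All lower bounds refer to normal outputs with variances $\sigma^2(x)$.

## 3 The Cost of Verifying a Subset

For an allocation $\mathsf n\in[0,\infty)^{\mathcal X}$, let $|\mathsf n|\equiv\sum_x\mathsf n(x)$, and define

$$
d_{\mathsf n}(m,\mu)\equiv\sum_{x}\frac{\mathsf n(x)}{\sigma^2(x)}\bigl(m(x)-\mu(x)\bigr)^2,\qquad
D_{\mathsf n}(\mathscr H,\mu)\equiv\inf_{m\in\mathscr H}d_{\mathsf n}(m,\mu),
$$

with $\inf\emptyset=\infty$. These are the squared standardized discrepancy of PS and its minimum, evaluated on noiseless data.

**Definition 3 (Verification cost)** *An allocation $\mathsf n$* certifies *$\mu$ if, for every $x_0\in\mathcal X$,*

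$$
D_{\mathsf n}(\mathscr M(x_0),\mu)\ge1\quad\text{or}\quad D_{\mathsf n}(\mathscr U(x_0),\mu)\ge1.
$$

*Let $T(\mu)$ be the infimum of $|\mathsf n|$ over such allocations. For $\mathscr K\subseteq\mathscr M$, let $T(\mathscr K)\equiv\sup_{\mu\in\mathscr K}T(\mu)$.*

The sets $\mathscr M(x_0)$ and $\mathscr U(x_0)$ are a positive distance apart. A sufficiently large uniform allocation therefore certifies every $\mu$, so $T(\mathscr M)<\infty$. The standard change-of-measure argument [Chernoff, 1959, Garivier and Kaufmann, 2016] gives the following bound.

**Theorem 1** *Every marginally valid procedure satisfies $\mathbb E_\mu\tau\ge T(\mu)\log(1/(4\alpha))$ for every $\mu\in\mathscr M$.*

The allocation in Definition 3 may depend on $\mu$. Thus $T(\mathscr M)$ charges nothing for finding out where to simulate. Our main result is that this search costs only a logarithmic factor in the worst case.

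## 4 Sequential Plausible Screening

We now describe Sequential Plausible Screening (SPS) and state its guarantees.

### 4.1 Overview

Replace each output and each function by $(Y-m_c)/\sigma$ and $(m-m_c)/\sigma$, and transform the functionals accordingly. This leaves $T$ unchanged, so we may assume $\sigma\equiv1$ and $|m|\le\rho$.

SPS takes as input a nonempty convex set $\mathscr K\subseteq\mathscr M$ on which it should be fast. The default is $\mathscr K=\mathscr M$. Validity holds on all of $\mathscr M$ for any choice.

Each index $j=(x_0,g)$ with $g\in G(x_0)$ defines a *pair* of disjoint compact convex hypotheses,

$$
\mathscr H_{j0}\equiv\mathscr M(x_0),\qquad \mathscr H_{j1}\equiv\{m\in\mathscr M:g(m)\ge\varepsilon\}.
$$

At the outset, SPS screens out every $x_0$ with $\mathscr M(x_0)=\emptyset$. A pair is initially *open* if both of its hypotheses are nonempty. For open pairs, $i\in\{0,1\}$, $a\in\mathbb R^{\mathcal X}$ and a probability vector $\nu$ on $\mathcal X$, set

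$$
h_{ji}(a)\equiv\max_{m\in\mathscr H_{ji}}a^\top m,\qquad
v(a,\nu)\equiv\kappa\sum_x\frac{a(x)^2}{\nu(x)},
$$

where $0/0=0$ and $c/0=\infty$ for $c>0$. A *bet* $\beta$ consists of one distribution $\nu$ and vectors $a_{ji}$ for all open $j$ and both $i$, subject to $v(a_{ji},\nu)\le1$. Let $\varphi(u)\equiv u+\sqrt{1+u^2}$.

The *evidence* $E_{ji}$ against $\mathscr H_{ji}$ starts at $1$. While some pair is open, SPS repeats four steps.

1. Give the open pairs weights $w_j\propto(E_{j0}E_{j1})^{-1/2}$ that sum to one.

2. Choose a bet $\beta$ maximizing $\inf_{m\in\mathscr K}\Psi(\beta,m)$, where
$$
\Psi(\beta,m)\equiv\sum_{j}w_j\sum_{i=0}^1\Bigl[a_{ji}^\top m-h_{ji}(a_{ji})-2v(a_{ji},\nu)\Bigr].\tag{1}
$$

3. Draw $X\sim\nu$ and obtain one output $Y$ at $X$. For all open $j$ and both $i$, multiply $E_{ji}$ by
$$
F_{ji}\equiv\frac{\varphi\bigl(a_{ji}(X)Y/\nu(X)-h_{ji}(a_{ji})\bigr)}{1+v(a_{ji},\nu)/2}.
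$$

4. Close each pair $j=(x_0,g)$ with $\max\{E_{j0},E_{j1}\}\ge J/\alpha$. If $E_{j0}\ge J/\alpha$, screen out $x_0$.

Let $\mathcal S_t$ be the set of solutions remaining after $t$ replications. SPS returns $\mathcal S_\tau$.

### 4.2 Statistical Guarantees

The analysis rests on two lemmas. The first controls the effect of one replication.

**Lemma 1** *For any bet and any $\mu\in\mathscr M$,*

$$
\mathbb E_\mu[1/F_{ji}]\le1-\bigl[a_{ji}^\top\mu-h_{ji}(a_{ji})-2v(a_{ji},\nu)\bigr].
$$

*If $\mu\in\mathscr H_{ji}$, then also $\mathbb E_\mu F_{ji}\le1$.*

The second converts allocations that depend on $\mu$ into a single bet that does not. This is where convexity is used.

**Lemma 2** *For any probability vector $w$ on the open pairs,*

$$
\max_\beta\ \inf_{m\in\mathscr K}\Psi(\beta,m)\ge\frac1{8\kappa T(\mathscr K)}.
$$

Theorems 2 and 3 are our counterparts of the confidence and consistency theorems for PS.

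**Theorem 2** *SPS is simultaneously valid. Moreover, for every $\mu\in\mathscr M$,*

$$
\mathbb P_\mu\bigl(\mathcal A(\mu)\subseteq\mathcal S_t\text{ for all }t\le\tau\bigr)\ge1-\alpha.
$$

**Theorem 3** *If no pair is initially open, then $\tau=0$. Otherwise, for every $\mu\in\mathscr K$ and every integer $t\ge0$,*

$$
\mathbb P_\mu(\tau>t)\le\frac{J^2}{\alpha}\exp\left(-\frac{t}{16\kappa T(\mathscr K)}\right),
\qquad
\mathbb E_\mu\tau\le17\kappa\,T(\mathscr K)\log\frac{eJ^2}{\alpha}.
$$

Let $N^*(\mathscr K)$ be the infimum, over valid procedures, of the worst-case expected budget on $\mathscr K$. Under either definition of validity, Theorems 1–3 give

$$
T(\mathscr K)\log\frac1{4\alpha}\ \le\ N^*(\mathscr K)\ \le\ 17\kappa\,T(\mathscr K)\log\frac{eJ^2}{\alpha}\tag{2}
$$

for every nonempty convex $\mathscr K\subseteq\mathscr M$. For bounded $\rho$ and the four standard notions of acceptability, SPS is therefore optimal within a factor

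$$
O\left(1+\frac{\log|\mathcal X|}{\log(1/\alpha)}\right).
$$

This factor is a constant when $\alpha\le1/|\mathcal X|$.

**Remark 1** *The tolerance can be dispensed with. Run SPS with $\mathscr K=\mathscr M$, tolerance $2^{-\ell}$ and level $2^{-\ell}\alpha$ for $\ell=1,2,\ldots$, and intersect the returned subsets. With probability at least $1-\alpha$, no acceptable solution is ever lost. By the Borel–Cantelli lemma, every unacceptable solution is eventually removed with probability one.*

### 4.3 Unknown Variances, Unbounded Spaces and Easier Functions

For normal outputs, two-stage sampling [Stein, 1945] removes the need for a variance bound.

**Corollary 1** *Suppose outputs are normal with unknown positive variances, and regard $\sigma$ only as a scale used in Assumption 1 and Definition 3. Let $\lambda\equiv\max_x\operatorname{Var}(Y(x))/\sigma^2(x)$. A version of SPS that does not use $\lambda$ is simultaneously valid and satisfies*

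$$
\mathbb E_\mu\tau\le17(5+2\lambda)\kappa\,T(\mathscr K)\log(eJ^2/\alpha)\quad\text{for all }\mu\in\mathscr K.
$$

If the true variances are $\lambda\sigma^2(x)$, the lower bound of Theorem 1 is multiplied by $\lambda$. Hence not knowing $\lambda\ge1$ costs only a constant factor.

A pilot experiment removes the range condition. Call $\mathsf X_0\subseteq\mathcal X$ an *anchor set* if any $m,m'\in\mathscr M$ with $|m-m'|\le2\sigma$ on $\mathsf X_0$ satisfy $|m-m'|\le4\sigma$ on $\mathcal X$. The set $\mathcal X$ always qualifies. For $\gamma$-Lipschitz functions and constant $\sigma$, so does any $(\sigma/\gamma)$-net. Below, $C$ denotes an absolute constant.

**Corollary 2** *Let $\mathscr M$ be closed and convex, possibly unbounded, with a nonempty anchor set $\mathsf X_0$. There is a simultaneously valid procedure that never uses more than*

$$
C\bigl(T(\mathscr M)+|\mathsf X_0|\bigr)\log(J/\alpha)
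$$

*replications.*

Finally, the budget can adapt to the unknown function.

**Corollary 3** *Let $B\colon\mathscr M\to(0,\infty)$ have convex sublevel sets and satisfy $B(\mu)\ge T(\mu)$ for all $\mu$. There is one simultaneously valid procedure such that*

$$
\mathbb E_\mu\tau\le C\kappa B(\mu)\log\frac{J\log(2+\kappa B(\mu))}{\alpha}\quad\text{for all }\mu\in\mathscr M.
$$

## 5 Computational Considerations and Sharpness

Step 2 is a convex program. Suppose $\mathscr M$ and $\mathscr K$ are projections of polyhedra, as the Lipschitz and convex spaces are. Linear programming duality then represents each $h_{ji}$, and the infimum over $\mathscr K$, by linear constraints. Each term $a(x)^2/\nu(x)$ is represented by a rotated second-order cone. Step 2 is therefore a second-order cone program of size polynomial in $J$ and the descriptions of $\mathscr M$ and $\mathscr K$.

Exact optimization is unnecessary. Any feasible bet preserves Theorem 2, and a bet attaining half the value in Lemma 2 at most doubles the budget bound. Even so, one such program per replication is expensive, and our optimality claims concern simulation effort only.

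The next result shows that two features of (2) are needed. Let $e_x$ be the indicator function of $x$.

**Proposition 1** *Let $|\mathcal X|=k\ge2$, let $\sigma$ be constant, and let $\mathscr M=\{m:m\le0,\ \sum_xm(x)\ge-1\}$, with $\rho=1/(2\sigma)$. Consider optimization with $\delta=0$ and $\varepsilon=1/2$. Then $T(-e_x)\le4\sigma^2$ for all $x$, and $\rho^2T(\mathscr M)\le16k$. Yet every marginally valid procedure has $\mathbb E_{-e_x}\tau\ge(k-1)/8$ for some $x$.*

Taking $\sigma=1$ and $\mathscr K=\{-e_x:x\in\mathcal X\}$ shows that convexity of $\mathscr K$ cannot be dropped. The proposition also gives $N^*(\mathscr M)\ge\rho^2T(\mathscr M)/256$ for every $\rho$, so the quadratic growth of $\kappa$ is necessary. Theorem 4 below shows that, under simultaneous validity, the term $\log J$ is necessary as well.

## 6 Examples

To apply (2), one only has to certify a known function. In both examples $\sigma$ is constant.

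### 6.1 Feasibility for a Monotone Function

Let $\mathcal X$ be partially ordered, and let $W$ be the size of its largest antichain. Let $\mathscr M$ consist of the nondecreasing functions into $[0,1]$. Consider feasibility with threshold $1/2$ and $\varepsilon\le1/2$.

Given $\mu$, let $L=\{\mu\le1/2+\varepsilon/2\}$. Allocate $4\sigma^2/\varepsilon^2$ to each maximal element of $L$ and each minimal element of its complement. Any $m\in\mathscr M$ with $d_{\mathsf n}(m,\mu)<1$ satisfies $m<1/2+\varepsilon$ on $L$ and $m>1/2$ elsewhere. Thus $T(\mathscr M)\le8W\sigma^2/\varepsilon^2$, and the expected budget of SPS is

$$
O\bigl((1+\sigma^2)W\varepsilon^{-2}\log(|\mathcal X|/\alpha)\bigr).
$$

For a total order, this recovers the noisy binary search rate of Karp and Kleinberg [2007].

By contrast, the functions $1/2+\varepsilon\mathbf 1\{\cdot>x\}$ and $1/2+\varepsilon\mathbf 1\{\cdot\ge x\}$ differ only at $x$ and require opposite decisions there. By Lemma 3 in Appendix A, every marginally valid fixed design needs at least $|\mathcal X|\sigma^2\varepsilon^{-2}\log(1/(4\alpha))$ replications.

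### 6.2 Optimizing a Convex Function

Let $\mathcal X=[0,1]^d$ with $d\ge2$. Let $\mathscr M$ consist of the convex $1$-Lipschitz functions with $|m|\le\sqrt d$. Take $\mathcal A(m)=\arg\min m$ and $\mathcal A_\varepsilon(m)=\{m<\min m+\varepsilon\}$.

**Theorem 4** *There are positive constants $c_d,C_d,\varepsilon_d$, depending only on $d$, such that the following hold for $\varepsilon\le\varepsilon_d$.*

*(a) SPS on a grid yields a simultaneously valid procedure with*
$$\sup_\mu\mathbb E_\mu\tau\le C_d(1+\sigma^2)\,\varepsilon^{-(d+3)/2}\log(1/(\varepsilon\alpha)).$$

*(b) Every simultaneously valid procedure has*
$$\sup_\mu\mathbb E_\mu\tau\ge c_d\,\sigma^2\varepsilon^{-(d+3)/2}\log(1/(\varepsilon\alpha)).$$

*(c) Every marginally valid fixed-design procedure has*
$$\mathbb E\tau\ge c_d\,\sigma^2\varepsilon^{-(d+2)}\log(1/\alpha).$$

For fixed $d$ and $\sigma$, SPS therefore attains the optimal order, logarithm included. Under independent sampling, no choice of experimental set, discrepancy or cutoff lets PS do so.

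## 7 Conclusions and Discussions

For a convex space of performance functions, finding a correct subset is nearly as cheap in the worst case as verifying one. This gives a general rule for where to simulate, together with simultaneous confidence and a near-optimal budget.

Several questions remain. We have not characterized the optimal budget when common random numbers induce a known dependence. For spaces whose range greatly exceeds the noise, the pilot cost in Corollary 2 need not be optimal. Practical use on very large solution spaces will also require cheaper ways to compute good bets.

## References

D. P. Bertsekas and S. E. Shreve. *Stochastic Optimal Control: The Discrete-Time Case*. Academic Press, 1978.

E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

R. Camilleri, J. Katz-Samuels, and K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

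O. Catoni. Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'IHP Probabilités et Statistiques*, 48, 2012.

F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*, 2024.

L. Chen, A. Gupta, J. Li, M. Qiao, and R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*, 2017.

H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 30, 1959.

R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22, 1994.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.

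D. J. Eckman, M. Plumlee, and B. L. Nelson. Flat chance! Using stochastic gradient estimators to assess plausible optimality for convex functions. *Winter Simulation Conference*, 2021.

D. J. Eckman, M. Plumlee, and B. L. Nelson. Plausible screening using functional properties for simulations with large solution spaces. *Operations Research*, 70:3473–3489, 2022.

T. Fiez, L. Jain, K. Jamieson, and L. Ratliff. Sequential experimental design for transductive linear bandits. *NeurIPS*, 2019.

D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9, 2015.

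R. M. Karp and R. Kleinberg. Noisy binary search and its applications. *SODA*, 2007.

G. Keslin, D. W. Apley, and B. L. Nelson. Plausible inference with a plausible Lipschitz constant. *Winter Simulation Conference*, 2024.

T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. *COLT*, 2020.

M. Plumlee and B. L. Nelson. Plausible optima. *Winter Simulation Conference*, 2018.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8, 1958.

C. Stein. A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16, 1945.

J. Zhao, G. Keslin, D. J. Eckman, and B. L. Nelson. Methods of plausible inference: The definitive cookbook. *Winter Simulation Conference*, 2025.

Y. Zheng, H. Wang, W. Wang, and S. H. Ng. Simultaneous near-optimal region identification in continuous simulation optimization: Minimax complexity and adaptive sampling. arXiv:2611.13489, 2026.

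# Appendices

## A Proof of Theorem 1

Let $X_t$ and $Y_t$ denote the solution and the output at step $t$. The following standard lemma also holds for infinite $\mathcal X$ when $(m-\mu)/\sigma$ is bounded.

**Lemma 3** *Suppose outputs are normal with variances $\sigma^2(x)$ and $\mathbb E_\mu\tau<\infty$. Let $A$ be an event determined when the procedure stops, with $\mathbb P_\mu(A)\ge1/2$ and $\mathbb P_m(A,\tau<\infty)\le\alpha$. Then*

$$
\mathbb E_\mu\sum_{t\le\tau}\frac{(m(X_t)-\mu(X_t))^2}{\sigma^2(X_t)}\ge\log\frac1{4\alpha}.
$$

*Proof.* Let $\Lambda$ be the log-likelihood ratio of $\mu$ to $m$ at time $\tau$. By optional stopping, the left side equals $2\mathbb E_\mu\Lambda$. For $A'\in\{A,A^c\}$ we have $\mathbb P_m(A',\tau<\infty)=\mathbb E_\mu[\mathbf 1_{A'}e^{-\Lambda}]$. Jensen's inequality gives

$$
\mathbb E_\mu[\Lambda\mathbf 1_{A'}]\ge\mathbb P_\mu(A')\log\frac{\mathbb P_\mu(A')}{\mathbb P_m(A',\tau<\infty)}.
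$$

Add the two inequalities and bound the denominators by $\alpha$ and $1$. Since binary entropy is at most $\log2$, we obtain $\mathbb E_\mu\Lambda\ge\frac12\log(1/\alpha)-\log2$. $\square$

To prove Theorem 1, assume $\mathbb E_\mu\tau<\infty$. Let $\mathsf n(x)$ be the expected number of replications at $x$ under $\mu$, and fix $x_0$. If $\mathbb P_\mu(x_0\notin\mathcal S)\ge1/2$, Lemma 3 gives $D_{\mathsf n}(\mathscr M(x_0),\mu)\ge\log(1/(4\alpha))$. Otherwise it gives the same bound for $\mathscr U(x_0)$. Hence $\mathsf n/\log(1/(4\alpha))$ certifies $\mu$, and $|\mathsf n|=\mathbb E_\mu\tau$. $\square$

## B Proofs for Sequential Plausible Screening

In B.1–B.4 we use the normalization $\sigma\equiv1$, $|m|\le\rho$. It implies $d_{\mathsf n}(m,\mu)\le4\rho^2|\mathsf n|$ on $\mathscr M$. Therefore, if some pair is initially open,

$$
\kappa T(\mu)\ge\frac{\kappa}{4\rho^2}>1\quad\text{for all }\mu\in\mathscr M.\tag{3}
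$$

### B.1 Proof of Lemma 1

Drop the subscripts, and write $v=v(a,\nu)$, $U=a(X)Y/\nu(X)-h(a)$ and $b=a^\top\mu-h(a)$. Since $a$ vanishes wherever $\nu$ does, $\mathbb EU=b$. Also,

$$
\operatorname{Var}U\le\sum_x\frac{a(x)^2}{\nu(x)}\,\mathbb E[Y(x)^2]\le(1+\rho^2)\sum_x\frac{a(x)^2}{\nu(x)}.
$$

Because $h(a)=a^\top m$ for some $m\in\mathscr M$, the Cauchy–Schwarz inequality gives

$$
b^2\le4\rho^2\Bigl(\sum_x|a(x)|\Bigr)^2\le4\rho^2\sum_x\frac{a(x)^2}{\nu(x)}.
$$

Hence $\mathbb EU^2\le v\le1$ and $|b|\le1$.

For all real $u$, we have $0<\varphi(u)\le1+u+u^2/2$ and $1/\varphi(u)=\varphi(-u)$. If $\mu\in\mathscr H$, then $b\le0$, and so

$$
\mathbb EF\le\frac{1+b+v/2}{1+v/2}\le1.
$$

For any $\mu\in\mathscr M$,

$$
\mathbb E[1/F]\le\Bigl(1+\frac v2\Bigr)\Bigl(1-b+\frac v2\Bigr)=1-b+v-\frac{bv}2+\frac{v^2}4\le1-b+2v.\qquad\square
$$

### B.2 Proof of Lemma 2

The function $v$ is jointly convex and lower semicontinuous, and $v(a,\nu)\le1$ implies $|a(x)|\le1$. The bets therefore form a nonempty compact convex set. On it, $\Psi$ is finite, concave and upper semicontinuous in $\beta$. It is affine in $m$, and $\mathscr K$ is convex. Under these conditions the minimax theorem of Sion [1958] gives

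$$
\max_\beta\inf_{m\in\mathscr K}\Psi(\beta,m)=\inf_{m\in\mathscr K}\max_\beta\Psi(\beta,m).
$$

It remains to construct a good bet for a known $m\in\mathscr K$. Let $\mathsf n$ certify $m$. By (3), $|\mathsf n|>0$, so we may put $\nu=\mathsf n/|\mathsf n|$.

Consider an open pair $j=(x_0,g)$. Since $\mathscr H_{j1}\subseteq\mathscr U(x_0)$, Definition 3 provides an $i$ such that

$$
\Delta\equiv\min_{m'\in\mathscr H_{ji}}\sum_x\nu(x)\bigl(m(x)-m'(x)\bigr)^2\ge\frac1{|\mathsf n|}.
$$

Let $m^*$ attain the minimum, and set

$$
a_{ji}(x)=\frac{\nu(x)\bigl(m(x)-m^*(x)\bigr)}{4\kappa},\qquad a_{j,1-i}=0.
$$

First-order optimality over the convex set $\mathscr H_{ji}$ gives $a_{ji}^\top(m'-m^*)\le0$ for all $m'\in\mathscr H_{ji}$. Thus $h_{ji}(a_{ji})=a_{ji}^\top m^*$, and

$$
a_{ji}^\top m-h_{ji}(a_{ji})=\frac{\Delta}{4\kappa},\qquad
v(a_{ji},\nu)=\frac{\Delta}{16\kappa}\le\frac{4\rho^2}{16\kappa}\le1.
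$$

Doing this for every open pair defines a bet. The inner sum in (1) for pair $j$ equals $\Delta/(8\kappa)$, so $\Psi(\beta,m)\ge1/(8\kappa|\mathsf n|)$. Letting $|\mathsf n|$ approach $T(m)\le T(\mathscr K)$ completes the proof. $\square$

The objective in Step 2 is jointly upper semicontinuous in $(w,\beta)$. A maximizer can therefore be chosen as a Borel function of $w$ [Bertsekas and Shreve, 1978, Proposition 7.33].

### B.3 Proof of Theorem 2

Freeze the evidence of each pair when it closes. If $\mu\in\mathscr H_{ji}$, then Lemma 1, applied conditionally on the past, shows that $E_{ji}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it ever reaches $J/\alpha$ with probability at most $\alpha/J$. At most one hypothesis in each pair contains $\mu$. Hence, with probability at least $1-\alpha$, no hypothesis containing $\mu$ ever reaches the threshold.

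On this event no acceptable solution is removed. Suppose also that $\tau<\infty$ and $x_0\notin\mathcal A_\varepsilon(\mu)$. Then $\mu\in\mathscr H_{j1}$ for some $j=(x_0,g)$. If $\mathscr H_{j0}$ is empty, $x_0$ was removed at the outset. Otherwise $j$ was open and has since closed, necessarily because $E_{j0}$ reached the threshold. In either case $x_0\notin\mathcal S_\tau$. $\square$

### B.4 Proof of Theorem 3

Let $\Phi_t$ be the sum of $(E_{j0}E_{j1})^{-1/2}$ over the pairs open after $t$ replications, with $\Phi_t=0$ for $t\ge\tau$. Then $\Phi_0\le J$. On $\{\tau>t\}$,

$$
\Phi_{t+1}\le\Phi_t\sum_jw_j(F_{j0}F_{j1})^{-1/2}\le\Phi_t\sum_j\frac{w_j}{2}\left(\frac1{F_{j0}}+\frac1{F_{j1}}\right).
$$

Let $\mathcal F_t$ denote the history, and put $c=16\kappa T(\mathscr K)$. For $\mu\in\mathscr K$, Lemmas 1 and 2 give

$$
\mathbb E_\mu[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t\bigl(1-\tfrac12\Psi(\beta,\mu)\bigr)\le\Phi_t(1-1/c).
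$$

Thus $\mathbb E_\mu\Phi_t\le Je^{-t/c}$. Both evidence values of an open pair are below $J/\alpha$, so $\tau>t$ implies $\Phi_t>\alpha/J$. Markov's inequality now gives the tail bound. Finally,

$$
\mathbb E_\mu\tau\le1+\int_0^\infty\min\Bigl\{1,\frac{J^2}{\alpha}e^{-t/c}\Bigr\}\,dt=1+c\log\frac{eJ^2}{\alpha},
$$

and (3) absorbs the additive $1$. $\square$

### B.5 Proof of Corollary 1

When SPS requests an output at $x$, take five replications and compute their sample variance $V$. Continue to a total of $N=\max\{5,\lceil2V/\sigma^2(x)\rceil\}$ replications, and report their mean $\bar Y$.

Let $s^2$ be the true variance. By normality, $V$ is independent of the first-stage mean and of later replications. Given $V$, therefore, $\bar Y\sim\mathcal N(\mu(x),s^2/N)$. Since $4V/s^2\sim\chi_4^2$, we have $\mathbb E[s^2/V]=2$. Hence $\bar Y$ is unbiased, with variance $\mathbb E[s^2/N]\le\sigma^2(x)$.

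Theorems 2 and 3 apply to these reported outputs. Each step has conditional expected cost at most $5+2\lambda$, which gives the bound. $\square$

### B.6 Proof of Corollary 2

Let $q$ be the smallest odd integer that is at least $8\log(3|\mathsf X_0|/\alpha)$. At each $x\in\mathsf X_0$, compute $q$ independent averages of 16 replications. Let $\widehat\mu(x)$ be their median, rounded to the nearest multiple of $\sigma(x)$.

By Chebyshev's inequality, each average errs by more than $\sigma(x)/2$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-q/8}$. Thus, with probability at least $1-\alpha/3$,

$$
\mu\in\mathscr M'\equiv\{m\in\mathscr M:|m-\widehat\mu|\le\sigma\text{ on }\mathsf X_0\}.
$$

If $\mathscr M'$ is empty, return $\mathcal X$. Otherwise $\mathscr M'$ satisfies Assumption 1 with $\rho=4$ and any of its members as $m_c$, so $\kappa=81$. Shrinking the space only increases minimum discrepancies, so the verification cost of $\mathscr M'$ is at most $T(\mathscr M)$.

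Run SPS on $\mathscr M'$ with fresh replications, $\mathscr K=\mathscr M'$ and level $\alpha/3$. Allow at most $\lceil1296\,T(\mathscr M)\log(9J^2/\alpha^2)\rceil$ steps, and return the current subset. If $\mu\in\mathscr M'$, the probabilities of an incorrect stop and of not finishing are each at most $\alpha/3$. The budget bound follows because $|\mathsf X_0|\le J$. $\square$

### B.7 Proof of Corollary 3

We may assume some pair is open. For $\ell=1,2,\ldots$, set

$$
\mathscr K_\ell=\{m:\kappa B(m)\le2^\ell\},\qquad\alpha_\ell=\frac{\alpha}{\ell(\ell+1)},\qquad t_\ell=\Bigl\lceil16\cdot2^\ell\log\frac{8J^2}{\alpha_\ell}\Bigr\rceil.
$$

Stage $\ell$ runs SPS afresh with $\mathscr K_\ell$ and $\alpha_\ell$ for at most $t_\ell$ steps, and is skipped if $\mathscr K_\ell$ is empty. Return the subset from the first stage that finishes. Validity follows from Theorem 2 and $\sum_\ell\alpha_\ell=\alpha$.

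Let $\ell^*$ be the first index with $\mu\in\mathscr K_{\ell^*}$. By (3), $2^{\ell^*}\le2\kappa B(\mu)$. By Theorem 3, each stage $\ell\ge\ell^*$ finishes with probability at least $7/8$. Therefore

$$
\mathbb E_\mu\tau\le\sum_{\ell\le\ell^*}t_\ell+\sum_{\ell>\ell^*}8^{\ell^*-\ell}t_\ell\le C\,2^{\ell^*}\log(J\ell^*/\alpha).\qquad\square
$$

### B.8 Proof of Proposition 1

Allocate $4\sigma^2$ to $x$. If $m\in\mathscr M$ and $d_{\mathsf n}(m,-e_x)<1$, then $m(x)<-1/2$, so $x$ is the unique minimizer of $m$. Hence $T(-e_x)\le4\sigma^2$.

Next allocate $64\sigma^2$ to every solution. If $d_{\mathsf n}(m,\mu)<1$, the optimality gaps under $m$ and $\mu$ differ by less than $1/4$. This excludes $\mathscr M(x_0)$ when the gap of $x_0$ under $\mu$ is at least $1/4$, and excludes $\mathscr U(x_0)$ otherwise. Hence $T(\mathscr M)\le64\sigma^2k$.

Finally, suppose $\mathbb E_{-e_x}\tau\le N$ for all $x$. Put $t=\lfloor4N\rfloor$ and fix a solution $x'$. Under $\mu=0$, some $x\ne x'$ is simulated in the first $t$ steps with probability at most $t/(k-1)$. The runs under $0$ and $-e_x$ can be coupled to agree until $x$ is simulated. Marginal validity and Markov's inequality then give

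$$
\alpha\ge\mathbb P_0(\tau\le t,\ x'\notin\mathcal S)\ge\mathbb P_{-e_x}(\tau\le t,\ x'\notin\mathcal S)-\frac t{k-1}\ge\frac34-\alpha-\frac t{k-1}.
$$

Thus $t\ge(k-1)/2$ and $N\ge(k-1)/8$. $\square$

## C Proof of Theorem 4

Let $\mathbb B$ be the closed Euclidean unit ball. A *convex body* is a compact convex set with nonempty interior. We use three classical facts about a convex body $L\subset\mathbb R^d$.

- By John's theorem, some affine image of $L$ lies between $\mathbb B$ and $d\mathbb B$.
- If $L\subseteq[0,1]^d$ and $0<\eta<1$, some intersection $P$ of $O_d(\eta^{-(d-1)/2})$ closed halfspaces satisfies $L\subseteq P\subseteq L+\eta\mathbb B$ [Dudley, 1974].
- Under the same conditions, some set $V\subseteq L$ of $O_d(\eta^{-(d-1)/2})$ points satisfies $L\subseteq\operatorname{conv}V+\eta\mathbb B$ [Bronshteyn and Ivanov, 1975].

**Lemma 4** *Let $\mu$ be continuous and convex on a convex body $Q$, and let $\theta>0$. There is a set $Z(Q)\subseteq Q$ of $O_d(1)$ points such that every convex $m$ with $|m-\mu|\le\theta$ on $Z(Q)$ satisfies $m\ge\min_Q\mu-4\theta$ on $Q$.*

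### C.1 Proof of Lemma 4

Subtract a constant so that $\min_Q\mu=\mu(x^*)=0$. Choose affine coordinates in which $L=\{x\in Q:\mu(x)\le\theta\}$ satisfies $\mathbb B\subseteq L\subseteq d\mathbb B$. If $p\in Q$ and $\mu(p)\le3\theta$, then $(p+2x^*)/3\in L$, so $\|p\|\le5d$.

Let $Z(Q)$ consist of the vertices of a regular simplex inscribed in $\mathbb B$, together with a maximal $1/(2d)$-separated subset of $\frac12(Q\cap12d\mathbb B)$. The latter set lies in $Q$ because $0\in Q$, and a volume bound gives $|Z(Q)|=O_d(1)$. The simplex contains $d^{-1}\mathbb B$, so $m\le2\theta$ on that ball.

For $y\in Q\cap12d\mathbb B$, choose $p\in Z(Q)$ with $\|p-y/2\|\le1/(2d)$. Then $u=2p-y$ lies in $d^{-1}\mathbb B$, and convexity gives

$$
m(y)\ge2m(p)-m(u)\ge2\mu(p)-4\theta\ge-4\theta.
$$

If $\|y\|=12d$, then $\|p\|>5d$. Thus $\mu(p)>3\theta$, and $m(y)\ge2\theta\ge m(0)$. By convexity along rays from the origin, $m\ge2\theta$ on $Q\setminus12d\mathbb B$. $\square$

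### C.2 Proof of Part (a)

Put $\eta=\varepsilon/40$. Choose a grid $\mathcal G\subset\mathcal X$ of $O_d(\eta^{-d})$ points and a rounding map $\pi\colon\mathcal X\to\mathcal G$ with $\|\pi(x)-x\|\le\eta$. Write $\Gamma_m(x)=m(x)-\min_{\mathcal G}m$.

The restrictions of $\mathscr M$ to $\mathcal G$ form a convex set, which is closed by the Arzelà–Ascoli theorem. Assumption 1 holds with $\rho=\sqrt d/\sigma$. Run SPS on this space for optimization with $\delta=\eta$ and tolerance $37\eta$, and return $\pi^{-1}(\mathcal S_\tau)$. If $x\in\mathcal A(\mu)$, then $\Gamma_\mu(\pi(x))\le\eta$. If $x\notin\mathcal A_\varepsilon(\mu)$, then $\Gamma_\mu(\pi(x))\ge38\eta$. The procedure is therefore simultaneously valid.

To bound the verification cost, fix $\mu\in\mathscr M$ with minimizer $x^*$, and measure all performances relative to $\mu(x^*)$. Take $P$ and $V$ as above for $L=\{\mu\le20\eta\}$. For each halfspace $H$ defining $P$ with $\mathcal X\not\subseteq H$, let $Q_H$ be the closure of $\mathcal X\setminus H$. This is a convex body on which $\mu\ge20\eta$. Apply Lemma 4 with $\theta=3\eta$, and set

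$$
Z=V\cup\{x^*\}\cup Z(\mathcal X)\cup\bigcup_HZ(Q_H).
$$

Then $|Z|=O_d(\eta^{-(d-1)/2})$. Allocate $\sigma^2/\eta^2$ to each point of $\pi(Z)$.

Suppose $m\in\mathscr M$ and $d_{\mathsf n}(m,\mu)<1$. By Lipschitz continuity, $|m-\mu|\le3\eta$ on $Z$. Lemma 4 and the value at $x^*$ give $-12\eta\le\min_{\mathcal G}m\le4\eta$. There are two cases.

- If $x_0\in\mathcal G\setminus P$, then $x_0$ lies in some $Q_H$. Hence $m(x_0)\ge8\eta$ and $\Gamma_m(x_0)\ge4\eta>\eta$.
- If $x_0\in\mathcal G\cap P$, then $x_0$ is within $2\eta$ of $\operatorname{conv}V$, where $m\le23\eta$. Hence $m(x_0)\le25\eta$ and $\Gamma_m(x_0)\le37\eta<38\eta$.

The allocation thus certifies the restriction of $\mu$. Consequently $T=O_d(\sigma^2\varepsilon^{-(d+3)/2})$, and Theorem 3 with $J=|\mathcal G|^2$ proves (a). $\square$

### C.3 Proof of Part (b)

Assume $\varepsilon\le1/16$. Let $z$ be the center of the cube and write $y=x-z$. For a unit vector $u$, define

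$$
m_0(x)=\bigl(\|y\|-\tfrac14\bigr)_+,\qquad
\ell_u(x)=\varepsilon+\tfrac12\bigl(u^\top y-\tfrac14\bigr),\qquad
f_u=(\ell_u-m_0)_+.
$$

We have $\ell_u-m_0\le\varepsilon-\frac12\bigl|\|y\|-\frac14\bigr|$, so $0\le f_u\le\varepsilon$. Wherever $f_u>0$,

$$
\tfrac14-2\varepsilon<u^\top y\le\|y\|<\tfrac14+2\varepsilon,
\qquad\text{and hence}\qquad
\Bigl\|\frac y{\|y\|}-u\Bigr\|^2=\frac{2(\|y\|-u^\top y)}{\|y\|}<64\varepsilon.
$$

Choose $p\ge c_d\varepsilon^{-(d-1)/2}$ unit vectors $u_1,\ldots,u_p$ that are $16\sqrt\varepsilon$-separated. The functions $f_i=f_{u_i}$ are positive on disjoint sets. For $b\in\{0,1\}^p$, the function

$$
m_b=m_0+\sum_ib_if_i=\max\Bigl\{m_0,\ \max_{i:b_i=1}\ell_{u_i}\Bigr\}
$$

belongs to $\mathscr M$, has minimum $0$, and equals $\varepsilon b_i$ at $x_i=z+u_i/4$. A correct subset therefore determines $b$.

Suppose $\mathbb E_{m_b}\tau\le N<\infty$ for all $b$. Put $q=N\varepsilon^2/(p\sigma^2)$ and $I_i=\sum_{t\le\tau}f_i(X_t)^2/\sigma^2$. Under every $m_b$ we have $\sum_i\mathbb EI_i\le pq$. Apply Lemma 3 to $m_0$ and $m_0+f_i$ with the event $\{x_i\in\mathcal S\}$, and sum over $i$. This gives

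$$
q\ge\log(1/(4\alpha))\ge\tfrac13\log(1/\alpha).\tag{4}
$$

Now draw $b$ uniformly. The likelihood factorizes, so given the data the bits $b_i$ are independent, with log-odds

$$
\Lambda_i=\sigma^{-2}\sum_{t\le\tau}\Bigl[f_i(X_t)\bigl(Y_t-m_0(X_t)\bigr)-\tfrac12f_i(X_t)^2\Bigr].
$$

Under $m_b$, the variable $\Lambda_i$ equals $(b_i-\frac12)I_i$ plus a stopped martingale with second moment $\mathbb EI_i$. Hence

$$
\mathbb E|\Lambda_i|\le\tfrac12\mathbb EI_i+\sqrt{\mathbb EI_i}\le\mathbb EI_i+\tfrac12.
$$

By Markov's inequality, $p^{-1}\sum_i|\Lambda_i|\le2q+1$ with probability at least $1/2$. On that event, Jensen's inequality bounds the posterior probability of any value of $b$ by

$$
\prod_i\bigl(1-\tfrac12e^{-|\Lambda_i|}\bigr)\le\exp\bigl(-\tfrac p2e^{-2q-1}\bigr)\equiv\xi.
$$

The procedure recovers $b$ with probability at least $3/4$, so $3/4\le1/2+\xi/2$. Thus $\xi\ge1/2$, which implies $2q\ge\log p-2$. Since $d\ge2$, this bound and (4) prove (b) for sufficiently small $\varepsilon$. $\square$

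### C.4 Proof of Part (c)

Choose at least $c_d\varepsilon^{-d}$ disjoint closed balls of radius $\varepsilon$ in the cube. For a ball with center $z_i$, the functions $\max\{\|x-z_i\|,\varepsilon\}$ and $\|x-z_i\|$ both belong to $\mathscr M$. They differ only inside the ball, and by at most $\varepsilon$. A boundary point of the ball is optimal for the first function and has gap $\varepsilon$ for the second.

Under a fixed design, the expected number of replications in the ball does not depend on the performance function. By Lemma 3, it is at least $\sigma^2\varepsilon^{-2}\log(1/(4\alpha))$. Summing over the balls proves (c). $\square$
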